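# Samplers that forget their past are slow: a memory lower bound for ill-conditioned Gaussian targets under inexact evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that a fast sampler must keep a large memory of its past, already for Gaussian targets. The target is $N(0,A^{-1})$ on $\mathbb R^d$ with $I\preceq A\preceq\kappa I$, and the log-density and its gradient are available with relative error $d^{-2}$. Suppose that $C\log^2d\le\log\kappa\le c\,d^{2/3}$. Then every randomized algorithm with at most $c\,d^2/\sqrt{\log\kappa}$ bits of memory needs more than $\exp(\sqrt{\log\kappa}/16)$ evaluations in the worst case. A Metropolis algorithm that builds its proposals from $O(d)$ past samples needs $O(d^3\log\kappa)$ evaluations and $O(d^2\log\kappa)$ bits. For $\log\kappa=\log^4d$, the gap in cost is superpolynomial and the two memory sizes differ by a polylogarithmic factor. When $\log\kappa$ is a power of $d$, the gap is exponential in a power of $d$.

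**AMS subject classifications:** Primary 65C05, 65C40, 68Q17.

**Keywords and phrases:** Adaptive MCMC, Resampling from the past, Preconditioning, Time–memory tradeoffs.

## 1. Introduction

A Markov chain sampler discards its history as it goes. Adaptive samplers keep part of it, as a covariance matrix ([11]), an archive of visited states ([18]) or the whole path of an auxiliary chain ([13]). Atchadé [2] asked how the past of a simulation can be reused so as to improve it. He found that direct resampling from the path slows a chain down, and that resampling from an auxiliary chain creates an error of its own (see also [3]). Behind his question lies a more basic one: is the past ever needed? An adaptive method may beat the kernel it was derived from and still be matched by some other chain that remembers almost nothing.

In this paper, we show that the past is needed, and we determine how much of it. We work with Gaussian targets of large condition number $\kappa$, whose log-density and gradient are evaluated with a small relative error. Every algorithm is allowed to compete, subject only to a limit on the number of bits it carries from one evaluation to the next. For relative error $d^{-2}$ and $C\log^2d\le\log\kappa\le c\,d^{2/3}$, a memory of $c\,d^2/\sqrt{\log\kappa}$ bits forces more than $\exp(\sqrt{\log\kappa}/16)$ evaluations. Storing $O(d)$ past states brings the cost down to $O(d^3\log\kappa)$. Without gradients the lower bound is stronger, and it gives arbitrarily large polynomial gaps when $\kappa$ is polynomial in $d$.

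The upper bound is a short version of a familiar rounding argument ([12, 15]). The lower bound is the contribution. Earlier lower bounds for sampling concern particular kernels ([1, 14]) or leave the memory unrestricted ([8]). Bounds of the second kind cannot exceed a polynomial in $d$ and $\log\kappa$ for our targets. The space bounds of [9] concern the consumption of random bits. We know of no earlier tradeoff between memory and density evaluations for sampling.

The closest work is in optimization, where the question was raised in [20]; see [17] for regression. Polynomial tradeoffs for nonsmooth convex minimization are proved in [16, 5, 7]. For convex feasibility with an adaptive separation oracle, Blanchard [4] obtains bounds that can be superpolynomial. They hold up to memory about $d^2$ for deterministic algorithms and about $d^{5/4}$ for randomized ones. We borrow two ideas from these papers: that many vectors orthogonal to a random matrix are hard to produce with little memory ([16]), and that this difficulty can be nested over several scales ([4]). Our oracle is different, so the results are not formally comparable. Here the function is quadratic, the oracle is fixed in advance, and the bound holds for randomized algorithms up to memory $d^2/\mathrm{polylog}(d)$.

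Section 2 defines samplers with bounded memory and states the lower bound. Section 3 describes a sampler that reuses its past. All proofs are in Section 5.

## 2. Samplers with bounded memory

### 2.1. The algorithms

Let $A$ be an unknown symmetric $d\times d$ matrix with $I\preceq A\preceq\kappa I$. Put $Q(x)=x^{\top}Ax$ and $\pi=N(0,A^{-1})$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{TV}\in[0,1]$ for the total variation distance. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

**Assumption (A):** *For some $\eta\in(0,1]$, the target is accessed through fixed measurable functions $U:\mathbb R^d\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R^d$ such that, for all $x$,*

$$|U(x)-Q(x)|\le\eta\,(1+Q(x)),\qquad |g(x)-Ax|\le\eta\,(1+|Ax|).\tag{1}$$

We call $(A,U,g)$ an *instance*. A sampler may depend on $d,\kappa,\eta$, but not on the instance.

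**Algorithm 2.1.** *A general sampler with $S$ bits and $N$ calls*

*Let $R$ be any random element, and let $\Theta_0\in\{0,1\}^S$ be fixed. At time $t=1,\dots,N$:*

(i) *Compute a point $X_t=\varphi_t(\Theta_{t-1},R)\in\mathbb R^d$.*

(ii) *Update the memory to $\Theta_t=\psi_t(\Theta_{t-1},U(X_t),g(X_t),R)\in\{0,1\}^S$.*

*Return $X_\tau$, where $\tau\le N$ is a function of $(\Theta_N,R)$.*

The maps $\varphi_t,\psi_t$ are arbitrary measurable functions. Thus computation is free, and the random numbers can be read again at any time without being stored. A sampler that returns some other point is covered by making one more call at that point. We say that the sampler is *gradient-free* if the maps $\psi_t$ ignore $g$. We say that it *fails* if, for some instance, the law of its output is at total variation distance at least $0.99$ from $\pi$.

A point of $\mathbb R^d$ stored with $\log_2\kappa$ bits per coordinate takes $d\log_2\kappa$ bits. So $S=Md\log_2\kappa$ is room for $M$ states. Random walk Metropolis, Langevin and Hamiltonian algorithms have $M=O(1)$ when run with $O(\log\kappa)$-bit numbers, even with an adaptive diagonal preconditioner. A preconditioner of rank $r$, an ensemble of $r$ walkers and parallel tempering with $r$ chains have $M=O(r)$.

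### 2.2. A toy example

The following informal example shows the mechanism. Let $G_1,G_2$ be independent Gaussian $m\times d$ matrices with $m=d/4$, let $L$ be very large, and take

$$Q(x)=L^4|G_1x|^2+L^2|G_2x|^2+|x|^2.$$

A draw from $\pi$ lies almost in the kernel of both matrices. To find such a point, a gradient-free sampler has to test $G_2$ in about $m$ independent directions. Because of the error in (1), a call reveals something about $G_2$ only at a point almost in the kernel of $G_1$.

A sampler with room for $M$ states can have only about $M$ such directions at hand. To get substantially more, it must test $G_1$ in about $m$ directions again. It therefore learns $G_1$ about $m/M$ times over. Each further scale multiplies the cost by another factor of this kind.

### 2.3. Theoretical discussion

**Theorem 2.1.** *Assume (A). Let $p,M,B$ be positive integers such that*

$$B\le\frac{d}{5120\,p^3M}.\tag{2}$$

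*Consider a sampler with $S\le Md\log_2\kappa$ bits and $N\ge1$ calls, where*

$$N<B^p\qquad\text{and}\qquad N\le\eta\,d^{-6}\kappa^{1/(8p)}.\tag{3}$$

1. *If the sampler is gradient-free, it fails.*
2. *If $B\le\log\kappa/(16p\log d)$, it fails even if it uses the gradient.*

*Proof.* See Section 5.2. □

The integer $p$ is the number of scales. Choosing it gives the following.

**Corollary 2.1.** *Assume (A).*

1. *Suppose that $d\ge2$ and $256\log^2(d^6/\eta)\le\log\kappa\le(d/10240)^{2/3}$. Then every sampler with*
$$S\le\frac{d^2}{20480\sqrt{\log\kappa}},\qquad N\le\exp\Big(\tfrac1{16}\sqrt{\log\kappa}\Big)$$
*fails.*
2. *Fix $\alpha\in(0,1)$ and $a\ge0$, and let $\eta=d^{-a}$. There is $C=C(\alpha,a)$ such that, if $d\ge C$ and $C\log d\le\log\kappa\le d^{\alpha/4}$, then every gradient-free sampler with*
$$S\le d^{2-\alpha}\log\kappa,\qquad N\le\exp\Big(\tfrac1{16}\sqrt{\alpha\log d\,\log\kappa}\Big)$$
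*fails.*

*Proof.* See Section 5.3. □

**Remark 2.1.** The errors in our hard instances come from randomized rounding, and ordinary noise has the same effect. Suppose that each call returns $Q(x)$ and the coordinates of $Ax$ with fresh independent Gaussian errors, of standard deviations $\nu(1+Q(x))$ and $\nu(1+|Ax|)$, where $0<\nu\le1$. A sampler can add such errors itself to $U$ and $g$. This reproduces the law of a noisy call up to $Cd\eta/\nu$ in total variation. Hence Theorem 2.1 applies to noisy calls with $\eta=c\nu/(Nd)$ and with $0.98$ in place of $0.99$.

**Remark 2.2.** If $\eta\le d^{-2}$, integrating the first bound in (1) shows that the density proportional to $e^{-U/2}$ is within $O(1/d)$ of $\pi$ in total variation. The gradient-free bounds are therefore also bounds for *exact* evaluation of a nearly Gaussian density. For exact evaluation of an exactly Gaussian density we claim nothing. In that case the entries of $A$ can be read off at will, and our argument does not apply.

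## 3. Resampling directions from the past

### 3.1. The algorithm

As in [2, 13], we use a sequence of distributions and let each level build its moves from the samples of the previous one. Here those samples supply the directions of a symmetric proposal, as in the adaptive Metropolis algorithm [11] and the walk move of [10]. Conditionally on the past, every Metropolis step then satisfies detailed balance.

Let $K=\lceil\log_2\kappa\rceil+1$. Put $b_l=\kappa2^{-l}$ for $l<K$ and $b_K=0$, and let $U_l(x)=U(x)+b_l|x|^2$.

**Algorithm 3.1.** *Let integers $J,T$ be given. At level $0$, a direction is a fresh draw $Z\sim N(0,I/\kappa)$. At level $l\ge1$, it is*

$$Z=J^{-1/2}\sum_{i=1}^J\zeta_i\,Y_i^{(l-1)},$$

*with fresh independent standard normal $\zeta_i$. For $l=0,\dots,K$ and $i=1,\dots,J$:*

(i) *Start from $Z/2$, where $Z$ is a direction.*

(ii) *Make $T$ steps. From $x$, propose $y=x+Z/\sqrt d$ with a new direction $Z$, and accept with probability $\frac12\min\{1,e^{(U_l(x)-U_l(y))/2}\}$.*

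(iii) *Store the last state as $Y_i^{(l)}$.*

*Erase the samples of level $l-1$ once level $l$ is complete. Return $Y_1^{(K)}$.*

### 3.2. Discussion of the method

**Theorem 3.1.** *Assume (A) with $\eta\le d^{-2}$ and $C\le d\le\kappa\le e^d$. Take $J=\lceil Cd\rceil$ and $T=\lceil Cd^2\rceil$, with $C$ large enough. With its stored numbers rounded, Algorithm 3.1 is a gradient-free sampler with*

$$S=O(d^2\log\kappa),\qquad N=O(d^3\log\kappa).$$

*For every instance, the law of its output is within $O(1/d)$ of $\pi$ in total variation.*

*Proof.* See Section 5.4. □

Table 1 compares this with Corollary 2.1. In the first row, the memory needed for polynomial cost is $d^2$ up to logarithmic factors. In the second, the saving is exponential in a power of $d$.

| $\log\kappa$ | With at most this many bits | the number of calls must exceed | Algorithm 3.1: bits | Algorithm 3.1: calls |
|---|---|---|---|---|
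| $\log^4d$ | $c\,d^2/\log^2d$ | $d^{(\log d)/16}$ | $O(d^2\log^4d)$ | $O(d^3\log^4d)$ |
| $d^{2\alpha}$, $0<\alpha<\frac13$ | $c\,d^{2-\alpha}$ | $\exp(d^\alpha/16)$ | $O(d^{2+2\alpha})$ | $O(d^{3+2\alpha})$ |
| $b\log d$ | $d^{2-\alpha}$ | $d^{\sqrt{\alpha b}/16}$ | $O(d^2\log d)$ | $O(d^3\log d)$ |

TABLE 1. *Worst-case costs for $\eta=d^{-2}$ and large $d$. The last row is for gradient-free samplers, with fixed $\alpha\in(0,1)$ and fixed $b\ge C(\alpha)$.*

## 4. Conclusion

For sufficiently ill-conditioned Gaussian targets evaluated with small relative error, reusing the past achieves something that no design of a small-memory kernel can. The amount that must be remembered is roughly $d$ states, or one full covariance matrix. Diagonal adaptation, low-rank adaptation and small ensembles cannot replace it in the worst case. The result is asymptotic, and we have not tried to make the constants practical.

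Two questions remain. We do not know whether the exponent $\sqrt{\log\kappa}$ in Corollary 2.1 is optimal. We also do not know whether a comparable bound holds for exact evaluations of log-concave densities.

## 5. Proofs

### 5.1. A lemma on Gaussian matrices

Write $\mathrm{vol}(z_1,\dots,z_\ell)$ for the $\ell$-dimensional volume of the parallelepiped spanned by $z_1,\dots,z_\ell$.

**Lemma 5.1.** *Let $G$ be an $m\times d$ matrix of independent standard normal variables, where $m\le d$ is divisible by $4$. Let $1\le\ell\le r\le m/2$ and $\theta>0$. Orthonormal probes $v_1,\dots,v_r$ are chosen one at a time, each as a function of the answers to the earlier probes and of randomness independent of $G$. Let $F$ be the event that their span contains linearly independent vectors $z_1,\dots,z_\ell$ with*

$$\mathrm{vol}(Gz_1,\dots,Gz_\ell)\le\theta^\ell\,\mathrm{vol}(z_1,\dots,z_\ell).$$

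1. *If the answer to $v$ is $Gv$, then $\Pr(F)\le(r\theta)^{\ell m/2}$.*
2. *If the answer to $v$ is $(Gv,G^\top Gv)$, then $\Pr(F,\ \|G\|\le d)\le(\theta^\ell d^{\,r-\ell})^{m/2}$.*

*Proof.* For $n>m/2$ we have $\mathbb E(\chi_n^2)^{-m/4}=\prod_{i=1}^{m/4}(n-2i)^{-1}\le1$. So if $\Pi$ is a product of independent chi-square variables, each with more than $m/2$ degrees of freedom, Markov's inequality gives

$$\Pr(\Pi\le u)\le u^{m/4}.\tag{4}$$

Let $H$ be the matrix with columns $Gv_1,\dots,Gv_r$. On $F$, the product of the $\ell$ smallest singular values of $H$ is at most $\theta^\ell$, by interlacing.

*Part 1.* By rotation invariance and induction, the columns of $H$ are independent standard normal vectors. The sum of the $\ell\times\ell$ principal minors of $(H^\top H)^{-1}$ is the $\ell$-th elementary symmetric function of its eigenvalues. On $F$ this sum is at least $\theta^{-2\ell}$, so one of the at most $r^\ell$ minors is at least $(r\theta^2)^{-\ell}$.

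By Jacobi's identity, the reciprocal of the minor indexed by a set $\mathcal I$ is

$$\det(H^\top H)\big/\det(H_{\mathcal I^c}^\top H_{\mathcal I^c}),$$

where $H_{\mathcal I^c}$ consists of the columns outside $\mathcal I$. Orthogonalizing those columns first shows that this ratio is a product of independent chi-square variables with $m-r+1,\dots,m-r+\ell$ degrees of freedom. By (4),

$$\Pr(F)\le r^\ell(r\theta^2)^{\ell m/4}\le(r\theta)^{\ell m/2}.$$

*Part 2.* We use the conditioning argument of [6]. After $i-1$ probes, let $W$ be their span and let $Y=GW$. The answers so far are equivalent to the restrictions of $G$ to $W$ and of $G^\top$ to $Y$. We claim that, given these answers, the block of $G$ from $W^\perp$ to $Y^\perp$ is a standard Gaussian matrix.

Indeed, the next answer first reveals the image of $v_i$ under this block. It then reveals the row of the block in the direction of that image. By rotation invariance, the remainder is again standard Gaussian, which proves the claim by induction.

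It follows that the variables $\mathrm{dist}(Gv_i,\mathrm{span}(Gv_1,\dots,Gv_{i-1}))^2$ are independent, with laws $\chi^2_{m-i+1}$. Their product is $\det(H^\top H)$, which is at most $\theta^{2\ell}d^{2(r-\ell)}$ on $F\cap\{\|G\|\le d\}$. Now apply (4). □

### 5.2. Proof of Theorem 2.1

Since $1\le N<B^p$, we have $B\ge2$, and so $d\ge10240p^3$. Set

$$m=4\Big\lfloor\frac d{8p}\Big\rfloor,\quad k=320p^2M,\quad L=\kappa^{1/(4p)},\quad\gamma=\frac\eta{Nd^5},\quad\theta=\frac1{\gamma L}.$$

By (2) and (3),

$$\frac d{4p}\le m\le\frac d{2p},\qquad 2Bk\le\frac m2,\qquad L\ge d^{12},\qquad N\le L^{1/2},\qquad d\theta\le L^{-1/2}.\tag{5}$$

In part 2 of the theorem we also have $d^B\le L^{1/4}$.

**Step 1: a random instance.** Let $G_1,\dots,G_p$ be independent standard Gaussian $m\times d$ matrices. Put $a_j=L^{p+1-j}$ for $1\le j\le p+1$, and

$$A=I+\sum_{j=1}^pa_j^2\,G_j^\top G_j.$$

Let $\Omega_1$ be the event that the $pm$ singular values of the matrix obtained by stacking the $G_j$ lie in $[1,2\sqrt d]$. These singular values lie within $\sqrt{pm}+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ ([19], Corollary 5.35). Since $pm\le d/2$, taking $u=\sqrt d/10$ gives $\Pr(\Omega_1^c)\le2e^{-d/200}$.

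On $\Omega_1$ we have $I\preceq A\preceq(1+4d\sqrt\kappa)I\preceq\kappa I$. Moreover, for every $z$ and $j\le p$,

$$a_j|G_jz|\le\sqrt{Q(z)},\qquad a_j^2|G_jz|\le|(A-I)z|\le|Az|.\tag{6}$$

The second bound uses the smallest singular value of the stacked matrix.

Let $\delta=\eta/8$. For $x\in\mathbb R^d$, let $z=[x]$ be a nearest point of the grid $\frac{\delta}{\kappa\sqrt d}\mathbb Z^d$, with a fixed rule for ties. Attach to each grid point $z$ its own uniform variables $\xi_z,\xi'_z,\xi_{z,1},\dots,\xi_{z,d}$ on $[0,1)$. All these variables, the matrices $G_j$ and $R$ are independent. Define

$$\begin{aligned}
1+U(x)&=\exp\big(\delta\big\lfloor\delta^{-1}\log(1+Q(z))+\xi_z\big\rfloor\big),\\
s(z)&=\exp\big\lfloor\log(1+|Az|)+\xi'_z\big\rfloor,\\
g_i(x)&=\frac{\delta s(z)}d\Big\lfloor\frac{d\,(Az)_i}{\delta s(z)}+\xi_{z,i}\Big\rfloor,\qquad 1\le i\le d.
\end{aligned}\tag{7}$$

We check (1) on $\Omega_1$. We have $|x-z|\le\delta/(2\kappa)$, and $\sqrt{1+Q}$ is $\sqrt\kappa$-Lipschitz and at least $1$. Hence $|\log(1+U(x))-\log(1+Q(x))|\le2\delta$. Also $|g(x)-Az|\le3\delta(1+|Az|)$ and $|Az-Ax|\le\delta/2$. These bounds imply (1).

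Run the sampler on this instance and write $z_t=[X_t]$. Let $\Omega_2$ be the event that, for every $t\le N$, the $d+2$ arguments of the floor functions in (7) at $z_t$ are at distance more than $1/(Nd^2)$ from $\mathbb Z$. When a grid point is visited for the first time, its uniform variables are independent of the matrices, of $R$ and of the earlier answers. Each argument is then uniform modulo $1$. Therefore

$$\Pr(\Omega_2^c)\le N(d+2)\cdot\frac2{Nd^2}\le\frac4d.$$

**Step 2: measuring progress at each scale.** For $1\le j\le p+1$, define

$$\sigma_j(z)=\frac{\sqrt{1+Q(z)}}{a_j}\ \text{ in part 1},\qquad\sigma_j(z)=\min\Big\{\frac{\sqrt{1+Q(z)}}{a_j},\frac{1+|Az|}{a_j^2}\Big\}\ \text{ in part 2}.$$

By (6), on $\Omega_1$ and for $j\le p$,

$$|G_jz|\le\sigma_j(z)\le\sigma_{j+1}(z)/L.\tag{8}$$

Say that times $t_1<\dots<t_\ell$ form a *$j$-sequence* if

$$\mathrm{dist}\big(z_{t_i},\mathrm{span}(z_{t_1},\dots,z_{t_{i-1}})\big)\ge\gamma\,\sigma_j(z_{t_i}),\qquad 1\le i\le\ell.$$

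Every subsequence of a $j$-sequence is a $j$-sequence. The points of a $(j+1)$-sequence are linearly independent, and on $\Omega_1$ Hadamard's inequality and (8) give

$$\mathrm{vol}(G_jz_{t_1},\dots,G_jz_{t_\ell})\le\prod_{i=1}^\ell|G_jz_{t_i}|\le\theta^\ell\,\mathrm{vol}(z_{t_1},\dots,z_{t_\ell}).\tag{9}$$

**Step 3: replaying the sampler with few probes of $G_j$.** Fix $j\le p$, an integer $1\le\ell\le k$, times $t_0\le t_1<\dots<t_\ell$ and a memory state $\vartheta\in\{0,1\}^S$. We define a *replay*. It knows $R$, all the uniform variables and all $G_i$ with $i\ne j$. It learns about $G_j$ only through probes, answered as in the corresponding part of Lemma 5.1.

The replay runs the sampler from time $t_0$ to time $t_\ell$, starting with memory $\vartheta$. Let $W$ be the span of the probes made so far, initially $\{0\}$. When the sampler makes a call with grid point $z$, write $z=w+y$ with $w\in W$ and $y\perp W$. Let $\widetilde Q$, $\widetilde{Az}$ and $\widetilde\sigma_j$ be obtained from $Q(z)$, $Az$ and $\sigma_j(z)$ by replacing $G_jz$ with $G_jw$. The replay can compute those that it needs: $\widetilde{Az}$ is used only in part 2. It proceeds as follows.

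(a) If $|y|\le2\gamma\widetilde\sigma_j$, it answers the call by (7), using $\widetilde Q$ and $\widetilde{Az}$.

(b) Otherwise it probes $y/|y|$. Then $z\in W$, and it answers the call exactly.

The replay halts early if it makes $B\ell$ probes. If it gets through time $t_\ell$ with fewer, it makes at most $\ell$ more so that $W$ contains the grid points of its calls at $t_1,\dots,t_\ell$. In either case it adds arbitrary orthonormal probes to reach a total of $r=(B+1)\ell\le m/2$.

**Lemma 5.2.** *On $\Omega_1\cap\Omega_2$, the replay with $\vartheta=\Theta_{t_0-1}$ coincides with the true run until it ends. The times at which it uses rule (b) form a $j$-sequence.*

*Proof.* Suppose that the two runs have agreed so far, so that they make the same next call. On $\Omega_1$,

$$\Big|\sqrt{1+Q(z)}-\sqrt{1+\widetilde Q}\Big|\le4d\,a_j|y|,\qquad|Az-\widetilde{Az}|\le4d\,a_j^2|y|.\tag{10}$$

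In case (a), put $\epsilon=8d\gamma$. The first difference in (10) is at most $\epsilon(1+\widetilde Q)^{1/2}$. Hence the argument of the first floor in (7) changes by at most $4\epsilon/\delta$. In part 2, the second difference is at most $\epsilon(1+|\widetilde{Az}|)$, so the argument of the second floor changes by at most $2\epsilon$. If that floor is unchanged, then $s(z)\ge(1+|\widetilde{Az}|)/e$, and each remaining argument changes by at most $3d\epsilon/\delta$. All these changes are bounded by

$$\frac{3d\epsilon}{\delta}=\frac{192}{Nd^3}\le\frac1{Nd^2}.$$

On $\Omega_2$ no floor changes, so the replay gives the true answer.

In case (b) the answer is exact. By (10),

$$\sigma_j(z)\le\widetilde\sigma_j+4d|y|\le\Big(\frac1{2\gamma}+4d\Big)|y|\le\frac{|y|}\gamma.$$

Since $|y|$ is the distance from $z$ to the span of the earlier points treated by rule (b), the second claim follows. □

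**Step 4: a union bound over memory states.** Consider the following replays, for all $j\le p$ and all choices of $t_1<\dots<t_\ell$ in $\{1,\dots,N\}$:

- those with $\ell<k$, $t_0=1$ and $\vartheta=\Theta_0$;
- those with $\ell=k$, $t_0=t_1$ and any $\vartheta\in\{0,1\}^S$.

Each one is a probing scheme for $G_j$ as in Lemma 5.1. For each one, $\Pr(F\cap\Omega_1)\le L^{-\ell m/8}$. This follows from $r\theta\le L^{-1/2}$ in part 1, and from $\theta d^B\le L^{-1/4}$ in part 2.

Let $\Omega_3$ be the event that $F$ occurs for none of these replays. There are at most $N^\ell\le L^{\ell m/16}$ choices of times. Also $2^S\le L^{4pMd}$ and $km/16\ge5pMd$. Hence

$$\Pr(\Omega_1\cap\Omega_3^c)\le p\Big(\sum_{\ell\ge1}L^{-\ell m/16}+L^{-pMd}\Big)\le\frac1d.$$

Let $\Omega=\Omega_1\cap\Omega_2\cap\Omega_3$. Since $d\ge10240$, we have $\Pr(\Omega)\ge0.999$.

**Step 5: the cost multiplies from scale to scale.** Call an interval $\mathcal J\subset\{1,\dots,N\}$ a *$j$-block of size $\ell$* if it contains a $j$-sequence of length $\ell$, and either $\ell=k$, or $1\le\ell<k$ and $1\in\mathcal J$.

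*Claim. On $\Omega$, for $j\le p$, every $(j+1)$-block of size $\ell$ contains disjoint $j$-blocks of total size $B\ell$.*

Take a $(j+1)$-sequence $t_1<\dots<t_\ell$ in the block. Take the replay of Step 4 for these times that starts from the true memory state. It runs within the block, and by Lemma 5.2 it coincides with the true run. If it did not halt early, its probes would span $z_{t_1},\dots,z_{t_\ell}$, and $F$ would occur by (9). This is excluded on $\Omega_3$. So it halts early, and the block contains a $j$-sequence of length $B\ell$.

Cut this sequence, from the right, into consecutive pieces of length $k$, leaving possibly one shorter first piece. A shorter piece can occur only if $\ell<k$, and then the block starts at time $1$. Cutting the block between the pieces proves the claim.

Now let

$$E=\{x:\ |x|\ge2,\ Q(x)\le4d\}.$$

Suppose that $\Omega$ holds and that $X_t\in E$ for some $t\le N$. Then $|z_t|\ge1$ and $\sigma_{p+1}(z_t)\le\sqrt{1+4d}+1\le1/\gamma$. So $\{1,\dots,N\}$ is a $(p+1)$-block of size $1$. Applying the claim for $j=p,\dots,1$ gives disjoint $1$-blocks of total size $B^p$. Thus $N\ge B^p$, contrary to (3). On $\Omega$, therefore, none of the points $X_t$ lies in $E$.

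Finally, let $X\sim\pi$. Then $Q(X)$ has the law $\chi^2_d$. The matrix $A$ is the identity on the common kernel of the $G_j$, which has dimension at least $d/2$. So $|X|^2$ dominates a chi-square variable with at least $d/2$ degrees of freedom. Chebyshev's inequality gives $\pi(E)\ge0.999$.

By Fubini's theorem, there is a realization of the matrices and of the uniform variables for which $\Omega_1$ holds and $\Omega$ has probability at least $0.999$ over $R$. It defines an instance satisfying (A). On that instance the output lies in $E$ with probability at most $0.001$, so the sampler fails. □

### 5.3. Proof of Corollary 2.1

*Part 1.* Put $u=\sqrt{\log\kappa}$, and take $p=\lfloor u\rfloor$, $B=2$ and $M=\lfloor d/(10240u^3)\rfloor\ge1$. Then (2) holds and $Md\log_2\kappa\ge d^2/(20480u)$. Since $u\ge16\log(d^6/\eta)$, we have $B\le\log\kappa/(16p\log d)$, and

$$\eta d^{-6}\kappa^{1/(8p)}\ge e^{u/16},\qquad B^p>e^{u/16}.$$

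Part 2 of Theorem 2.1 applies.

*Part 2.* Put $u=\sqrt{\alpha\log d\log\kappa}$, and take $p=\lfloor u/(\alpha\log d)\rfloor$, $B=\lceil d^{\alpha/2}\rceil$ and $M=\lceil d^{1-\alpha}\rceil$. For $C$ large we have $1\le p\le d^{\alpha/8}$. Hence $p^3MB\le4d^{1-\alpha/8}$, and (2) holds. Also $B^p\ge e^{u/4}$, $\kappa^{1/(8p)}\ge e^{u/8}$ and $d^{a+6}\le e^{u/16}$. Part 1 of Theorem 2.1 applies. □

### 5.4. Proof of Theorem 3.1

We use two published results.

(F1) Let $V$ be twice continuously differentiable with $\mu I\preceq\nabla^2V\preceq\lambda I$, where $\mu>0$. The random walk Metropolis kernel for $e^{-V}$ with $N(0,h^2I)$ increments has spectral gap at least $c\mu h^2e^{-2\lambda dh^2}$ ([1], Theorem 1).

(F2) Take $J\ge Cd$ independent copies of a random vector in $\mathbb R^d$ with sub-Gaussian norm $O(1)$. With probability at least $1-2e^{-d}$, their empirical second moment matrix is within $1/4$ of its expectation in operator norm ([19], Theorem 5.39 and Remark 5.40).

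Put $A_l=A+b_lI$ and $Q_l(x)=x^\top A_lx$. Then $A_l\preceq A_{l-1}\preceq2A_l$ for $1\le l\le K$. Let $\bar U_l$ equal $U_l$ on $\{Q_l\le40d\}$ and $Q_l$ elsewhere. By (1), $|\bar U_l-Q_l|=O(1/d)$. So the law $\bar\pi_l\propto e^{-\bar U_l/2}$ has density $1+O(1/d)$ with respect to $N(0,A_l^{-1})$. We first analyse the algorithm in exact arithmetic, with $\bar U_l$ in place of $U_l$.

Let $\Sigma_l$ be the covariance of a direction at level $l$, given the earlier levels. Say that level $l$ is *good* if

$$\tfrac14A_l^{-1}\preceq\Sigma_l\preceq2A_l^{-1}.$$

Level $0$ is good, since $\kappa I\preceq A_0\preceq2\kappa I$.

Suppose that level $l$ is good, and condition on the earlier levels. In the coordinates $\Sigma_l^{-1/2}x$, the increments are $N(0,I/d)$ and the Hessian of $Q_l/2$ lies between $I/4$ and $2I$. By (F1), the Metropolis kernel for $N(0,A_l^{-1})$ has gap at least $c/d$. Passing to $\bar\pi_l$ changes Dirichlet forms and variances by bounded factors. So the lazy kernel of the algorithm also has gap at least $c/d$, and its spectrum is nonnegative.

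The starting law $N(0,\Sigma_l/4)$ has density at most $2\cdot4^d$ with respect to $\bar\pi_l$. After $T=\lceil Cd^2\rceil$ steps, the law of the chain is therefore within $e^{-d}$ of $\bar\pi_l$ in total variation. The $J$ runs are conditionally independent. For $l<K$, apply (F2) to the vectors $A_l^{1/2}Y_i^{(l)}$. Except with probability $(J+2)e^{-d}$, we get $\frac12A_l^{-1}\preceq\Sigma_{l+1}\preceq2A_l^{-1}$, so level $l+1$ is good.

Since $K=O(d)$, all levels are good except with probability $O(d^2e^{-d})$. The output is then within $e^{-d}+O(1/d)$ of $\pi$. The number of calls is $(K+1)J(T+1)=O(d^3\log\kappa)$.

Next we return to $U_l$. At a good level, the density bound $2\cdot4^d$ persists at every step, by invariance. Also $\Pr(\chi^2_d>20d)\le e^{-8d}$. Hence, except with probability $O(d^4e^{-d})$, every state has $Q_l\le20d$ and every increment has $Q_l\le40$. Then every proposal has $Q_l\le40d$, and the runs with $U_l$ and with $\bar U_l$ coincide.

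It remains to round. The algorithm stores two lists of $J$ points, the current state, its value of $U_l$, and a few counters, including the time at which the returned point was evaluated. On the event above, the stored real numbers are $O(d)$; outside that range we truncate them. Round them to multiples of $\kappa^{-C}$. At a good level $\Sigma_l\succeq I/(8\kappa)$. So, for $C$ large, rounding changes the law of each starting point and proposal by at most $\kappa^{-6}$ in total variation, and each acceptance probability by at most $\kappa^{-6}$.

Couple the rounded and exact runs step by step, so that they evaluate the same points and make the same decisions. There are $O(d^4)$ steps and $\kappa\ge d$, so the coupling fails with probability $O(d^{-2})$. The memory used is $O(Jd\log\kappa)=O(d^2\log\kappa)$ bits. □

## References

[1] Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34** 4022–4071.

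[2] Atchadé, Y. F. (2007). Resampling from the past to improve on MCMC algorithms. Preprint, University of Michigan.

[3] Atchadé, Y. F. (2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. *Ann. Appl. Probab.* **20** 841–868.

[4] Blanchard, M. (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *Proc. FOCS*.

[5] Blanchard, M., Zhang, J. and Jaillet, P. (2023). Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. *Proc. COLT*.

[6] Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. *Proc. COLT*.

[7] Chen, X. and Peng, B. (2023). Memory-query tradeoffs for randomized convex optimization. *Proc. FOCS*.

[8] Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. *Proc. FOCS*.

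[9] Draper, T. L. and Saad, F. A. (2026). Space-entropy lower bounds for random sampling. arXiv:2607.14503.

[10] Goodman, J. and Weare, J. (2010). Ensemble samplers with affine invariance. *Commun. Appl. Math. Comput. Sci.* **5** 65–80.

[11] Haario, H., Saksman, E. and Tamminen, J. (2001). An adaptive Metropolis algorithm. *Bernoulli* **7** 223–242.

[12] Kalai, A. T. and Vempala, S. (2006). Simulated annealing for convex optimization. *Math. Oper. Res.* **31** 253–266.

[13] Kou, S., Zhou, Q. and Wong, W. (2006). Equi-energy sampler with applications in statistical inference and statistical mechanics. *Ann. Statist.* **34** 1581–1619.

[14] Lee, Y. T., Shen, R. and Tian, K. (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. *Proc. NeurIPS*.

[15] Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *Proc. FOCS*.

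[16] Marsden, A., Sharan, V., Sidford, A. and Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *Proc. COLT*.

[17] Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *Proc. STOC*.

[18] ter Braak, C. J. F. and Vrugt, J. A. (2008). Differential evolution Markov chain with snooker updater and fewer chains. *Stat. Comput.* **18** 435–446.

[19] Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications* 210–268. Cambridge University Press.

[20] Woodworth, B. and Srebro, N. (2019). Open problem: the oracle complexity of convex optimization with limited memory. *Proc. COLT*.
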